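# Steepest Transfer: Globally Optimal Inference-Time Alignment for Non-Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rewards that score an entire distribution, such as batch diversity or worst-case quality, are not concave. Local guidance can stall on them, and the global guarantee for steepest guidance requires concavity, a log-Sobolev inequality and infinitely many particles. We remove all three requirements. Our method, *Steepest Transfer*, optimizes the weights of finitely many particles and then converts that solution into a sampler by steepest-ascent steps. For every base model and every reward that is smooth in total variation, it uses $\tilde O(M/\epsilon^2)$ unguided samples to come within $\epsilon$ of the best distribution of density ratio at most $M$. This count is independent of the dimension and optimal up to logarithms. The same argument shows that $O(1/\epsilon^2)$ random variables determine the value of a dense constraint satisfaction problem, improving the classical $O(1/\epsilon^4)$ bound to the optimal order.

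## 1 Introduction

Inference-time alignment modifies a pretrained flow or diffusion sampler so that its output law $\mu$ has a high reward $R[\mu]$ and stays close to the original law $\pi$. When a user sees several outputs together, the reward is a function of the batch, and $R$ is non-linear. Its curvature can have either sign. The expected worst score in a batch is convex in $\mu$, Rao's quadratic entropy is concave, and a general batch score is neither.

Takakura et al. (2026) treat non-linear rewards with *steepest guidance*, which follows the direction of fastest improvement. They prove improvement for general rewards. They prove global convergence of a regularized variant for concave rewards, under a uniform log-Sobolev inequality (LSI) and for the infinite-particle dynamics. This leaves a basic question: can finitely many particles find the global optimum of a general reward, and how many are needed?

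One can draw particles and optimize their weights globally. However, the result is an atomic measure, which may exploit accidents of the sample and does not say how to generate anything new. We show that the steepest-ascent principle solves this problem when it is run along a different path, from the particles to the population. Our contributions are the following.

- **Global optimality.** Any objective value reached on the particles is nearly reached by a true sampler. This gives an $\epsilon$-optimal sampler from $\tilde O(M/\epsilon^2)$ samples, with no concavity, no LSI and no dependence on the dimension (Theorem 1).
- **A lower bound.** The rate is optimal up to logarithms, even among methods with exact scores and free lookahead (Theorem 2).
- **A sharp rate for selection rules.** For batch rewards, the optimum over best-of-$q$ rules is approximated at rate $N^{-1/2}$, without logarithms in $N$ (Theorem 3). Dense Max-CSP therefore has sample complexity $\Theta(1/\epsilon^2)$ (Corollary 2).

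### 1.1 Related Work

**Inference-time Alignment.** Dandapanthula & Boffi (2026) analyze the finite-sample bias of guidance for linear rewards, and Moitra et al. (2026) study the complexity of tilting. De Santi et al. (2025) optimize non-linear rewards by fine-tuning. Wang et al. (2026) and Liang & Yu (2026) treat tail and risk objectives specifically. Our linear subroutine is rejection sampling with an estimated threshold, in the spirit of Huang et al. (2025).

**Optimization over Probability Measures.** The finite-particle bounds of Kook et al. (2024) for mean-field Langevin dynamics use convexity or weak interaction. Daudin et al. (2024) obtain the rate $N^{-1/2}$ in non-convex mean-field control under strong spatial regularity. We assume no spatial regularity.

**Sampling Dense Optimization Problems.** Alon et al. (2003) estimate the value of a dense Max-CSP from $O(\epsilon^{-4}\log(1/\epsilon))$ random variables. Rudelson & Vershynin (2007), for arity two, and Mathieu & Schudy (2008) obtain $O(\epsilon^{-4})$, the best general bound we know of. Greedy extension of a small seed goes back to Goldreich et al. (1998) and is central to Mathieu & Schudy. We also borrow Maurey's empirical method, chaining, sample compression, and symmetrization for sample-dependent classes (see Foster et al., 2019). Our new step is to charge the whole loss of the extension to the generalization error of *linear* problems, which avoids a union bound over candidate solutions.

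## 2 Preliminaries

Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^d$, including atomic ones. Write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$, so that $|(\mu-\nu)(f)|\le \operatorname{osc}(f)\,\mathrm{TV}(\mu,\nu)$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

### 2.1 Flow and Diffusion-based Models

Let $\pi\in\mathcal P$ be the output law of the pretrained sampler. We use only independent draws from $\pi$ and assume nothing about it. It may be multimodal, and it may come from a discretized process with learned scores.

### 2.2 Inference-time Alignment with General Rewards

For $\eta\in(0,\infty)$ and an integer coverage level $M\ge1$, define
$$J(\mu)=R[\mu]-\tfrac1\eta \mathrm{KL}(\mu\mid\pi),\qquad J_M^*=\sup_{\mu\le M\pi}J(\mu).$$

**Assumption 1.** $R$ has a first variation $\psi_\mu=\frac{\delta R}{\delta\mu}[\mu]$, meaning that $\frac{d}{ds}R[\mu_s]=(\nu-\mu)(\psi_{\mu_s})$ along every segment $\mu_s=(1-s)\mu+s\nu$. Both $R$ and $(\mu,y)\mapsto\psi_\mu(y)$ are measurable, and
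$$\operatorname{osc}\psi_\mu\le L,\qquad \operatorname{osc}(\psi_\mu-\psi_\nu)\le L\,\mathrm{TV}(\mu,\nu).$$

We normalize $\psi_\mu(0)=0$, so the same bounds hold in the supremum norm. After adding a constant, $0\le R\le L$. Integration along a segment gives
$$\big|R[\nu]-R[\mu]-(\nu-\mu)(\psi_\mu)\big|\le \tfrac L2\,\mathrm{TV}(\mu,\nu)^2. \tag{1}$$

The main examples are *batch rewards*
$$R[\mu]=\int k\,d\mu^{\otimes r},\qquad k:(\mathbb R^d)^r\to[0,1]\ \text{measurable}. \tag{2}$$
We may take $k$ symmetric. Then $\psi_\mu(y)=r\int k(y,\cdot)\,d\mu^{\otimes(r-1)}$ up to a constant, and $L=2r^2$ works. Thus every bounded score of a batch is covered.

### 2.3 Linear Rewards and Doob's $h$-transform

Put $A=2M$. For $\rho\in\mathcal P$ and bounded $f$, the value of the linear problem is
$$\Lambda_\rho(f)=\max_{\mu\le A\rho}\Big\{\mu(f)-\tfrac1\eta\mathrm{KL}(\mu\mid\rho)\Big\}.$$
Let $H(u)=\max_{0\le w\le A}\{wu-\eta^{-1}(w\log w-w+1)\}$. The maximum is attained at $w=H'(u)=\min\{A,e^{\eta u}\}$. Pointwise maximization gives
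$$\Lambda_\rho(f)\le c+\rho\big(H(f-c)\big)\qquad\text{for all }c\in\mathbb R. \tag{3}$$
Equality holds at the unique $c=c_\rho(f)$ with $\rho(H'(f-c))=1$, and $H'(f-c)$ is then the optimal density. Monotonicity gives $|c_\rho(f)-c_\rho(f')|\le\|f-f'\|_\infty$. When the cap is inactive and $\rho=\pi$, the optimizer is the tilt $\tau_f\propto e^{\eta f}\pi$ produced by Doob's $h$-transform.

**Challenges for Non-concave Rewards.** The first challenge is that local methods can stall. Let $R[\mu]=(\mu(h)-\frac12)_+^2$, where $0\le h\le1$ and $\pi(h)<\frac12$. Then $\psi_\pi=0$, so the unguided process solves the steepest guidance equation, regularized or not, at every strength. Yet conditioning on $\{h=1\}$ achieves $\frac14+\eta^{-1}\log\pi(h=1)$.

The second challenge is that global search may overfit. Already for $r=2$, the class $\{\psi_\mu\}$ can shatter arbitrarily large sets, so no distribution-free uniform law of large numbers holds for it.

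## 3 Proposed Method: Steepest Transfer

Let $\hat\pi$ be the empirical measure of independent $X_1,\dots,X_N\sim\pi$, and define
$$\hat J(\nu)=R[\nu]-\tfrac1\eta\mathrm{KL}(\nu\mid\hat\pi),\qquad \hat v=\max_{\nu\le A\hat\pi}\hat J(\nu).$$

### 3.1 Local Improvement from Particles to Population

We first explain the idea. Given $\hat\mu\le A\hat\pi$, replace it gradually by population measures $\mu_u$, along the path $\nu_s=(1-s)\hat\mu+\int_0^s\mu_u\,du$. Charge each component its own KL cost. Writing $f=\psi_{\nu_s}$, the objective changes at rate
$$\Big[\mu_s(f)-\tfrac1\eta\mathrm{KL}(\mu_s\mid\pi)\Big]-\Big[\hat\mu(f)-\tfrac1\eta\mathrm{KL}(\hat\mu\mid\hat\pi)\Big].$$
The steepest choice of $\mu_s$ makes the first bracket equal to $\Lambda_\pi(f)$. The second bracket is at most $\Lambda_{\hat\pi}(f)$. So the only loss is the generalization error of a linear problem, whatever the curvature of $R$.

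### 3.2 Implementation with Finitely Many Samples

Fix an integer $T\ge3$, and set $N=MT$ and $K=\lceil12A\log T\rceil$.

The subroutine $\mathrm{Select}(f)$ draws $2K+1$ fresh samples from $\pi$. Let $a_c=\min\{1,e^{\eta(f-c)}\}$. It chooses $c$ so that $a_c$ has average $1/(2A)$ on the first $K$ samples. It accepts each of the next $K$ samples with probability $a_c$ and returns the first one accepted. If none is accepted, it returns the last sample. Let $S_f$ be its output law.

**Lemma 1.** If $\operatorname{osc}f\le L$, then $S_f(f)-\eta^{-1}\mathrm{KL}(S_f\mid\pi)\ge\Lambda_\pi(f)-3L/T$. If also $M\ge e^{\eta L}$, then $\mathrm{TV}(S_f,\tau_f)\le3/T$.

**Algorithm 1 (Steepest Transfer).**

1. Draw $X_1,\dots,X_N$ and choose $\hat\mu\le A\hat\pi$ as a function of them.
2. Set $\nu_0=\hat\mu$. For $t=1,\dots,T$, put
$$f_t=\psi_{\nu_{t-1}},\qquad Y_t=\mathrm{Select}(f_t),\qquad \nu_t=\nu_{t-1}+\tfrac1T(\delta_{Y_t}-\hat\mu).$$
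3. To generate an output, choose $t$ uniformly and run $\mathrm{Select}(f_t)$ afresh.

Steps 1 and 2 are run once. Given them, the outputs are i.i.d. with law $\bar\mu=\frac1T\sum_t\mu_t$, where $\mu_t=S_{f_t}$.

**Proposition 1.** Under Assumption 1,
$$\mathbb E\Big[R[\nu_T]-\frac1{\eta T}\sum_t\mathrm{KL}(\mu_t\mid\pi)\Big]\ge\mathbb E\hat J(\hat\mu)-\frac1T\sum_t\mathbb E\big[\Lambda_{\hat\pi}(f_t)-\Lambda_\pi(f_t)\big]-\frac{4L}T.$$

Step 1 may use any solver. The next result supplies one with a guarantee. We count evaluations of $R$ and $\psi$, and scalar root finding, as single operations. Put
$$\epsilon_T=\frac{L\log^2(MT)}{\sqrt T}.$$

**Proposition 2.** Under Assumption 1, a measure $\hat\mu\le A\hat\pi$ with $\hat J(\hat\mu)\ge\hat v-C\epsilon_T$ can be found in $N^{T+O(1)}$ operations.

These three statements are proved in Appendices B–D.

## 4 Global Optimality for Non-concave Reward Functionals

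**Theorem 1.** Under Assumption 1, the following hold for all $\pi$, $\eta$, $M$ and $T\ge3$.

(a) For every choice of $\hat\mu$ in Step 1, $\ \mathbb EJ(\bar\mu)\ge\mathbb E\hat J(\hat\mu)-C\epsilon_T$.

(b) With the solver of Proposition 2, $\ \mathbb EJ(\bar\mu)\ge J_M^*-C\epsilon_T$.

The proof is in Appendix E. The setup uses $O(MT\log T)$ samples, so accuracy $\epsilon\le L$ costs $\tilde O(ML^2/\epsilon^2)$ samples. Each later output costs $\tilde O(M)$ samples. Neither bound involves $d$ or $\eta$.

For a non-linear reward, Doob guidance needs the first variation at the unknown optimum. The functions $f_t$ are a computable substitute.

**Corollary 1.** Suppose that $J$ has a maximizer $\mu^*$ over $\mathcal P$, and let $M\ge e^{\eta L}$. In the setting of Theorem 1(b), both $\bar\mu$ and the mixture of Doob tilts $\frac1T\sum_t\tau_{f_t}$ have expected objective at least $J(\mu^*)-C\epsilon_T$.

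**Remark 1 (CVaR).** Theorem 1 extends to $R=\max_{j\le T}R_j$, where each $R_j$ satisfies Assumption 1. One solves Step 1 for each $j$ and transfers the best solution using its own $R_j$ (Appendix E). For a score $h\in[0,1]$, lower-tail CVaR equals $\max_{u\in[0,1]}\{u-\alpha^{-1}\mu((u-h)_+)\}$. A grid of $T$ values of $u$ loses at most $1/(\alpha T)$. Hence CVaR plus any batch reward is covered at the same rate.

**Remark 2 (Running time).** Steps 2 and 3 take polynomial time, while our solver takes $\exp(\tilde O(L^2/\epsilon^2))$. Total time $\mathrm{poly}(M,1/\epsilon)$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, let $\pi$ be uniform on a graph with $M$ vertices, let $k$ be its adjacency matrix, and take $\eta=\epsilon^{-1}\log M$. Then $\max R=1-1/\omega$, where $\omega$ is the clique number (Motzkin & Straus, 1965). Pairs of outputs from repeated runs would estimate this value within $O(\epsilon)$.

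### 4.1 A Lower Bound on the Number of Particles

Consider $R[\mu]=\mu(h)^2$ for an unknown $h:\mathbb R\to\{-1,0,1\}$. Assumption 1 holds with $L=8$. A *procedure with budget $n$* has a setup phase and a phase that generates one output. Together they evaluate $h$ at no more than $n$ adaptively chosen points. Let $\mu$ be the law of the output given the setup. The procedure knows $\pi$, so scores and lookahead samples are free.

**Theorem 2.** Let $\pi=\mathcal N(0,1)$, $M\ge8$ and $\eta\ge2\log M$. For every procedure with budget $n\ge1$, there is an $h$ such that
$$J_M^*-\mathbb EJ(\mu)\ge\frac1{25\eta}\min\Big\{1,\sqrt{M/n}\Big\}.$$

The proof is in Appendix F. Algorithm 1 has budget $O(MT\log T)$. Taking $\eta=2\log M$ shows that no bound valid for all $\eta$ can improve on Theorem 1 by more than logarithmic factors.

### 4.2 The Sharp Rate for Selection Rules

A *menu* is a tuple $\xi=(\xi^1,\dots,\xi^q)$ of candidates, with an arbitrary law $P$. A randomized selection rule sees the menu and returns one candidate. Best-of-$q$ sampling is an example with $P=\pi^{\otimes q}$. Let $\mathcal S(P)$ be the convex set of output laws of such rules, and let $V(P)=\sup_{\mu\in\mathcal S(P)}R[\mu]$.

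**Theorem 3.** Let $R$ be a batch reward (2), and let $\hat P$ be the empirical law of $N$ independent menus. Then
$$-\frac{r^2}{2N}\le\mathbb EV(\hat P)-V(P)\le4r\sqrt{\frac{(r-1)\,q\log(4q)}N}.$$
Moreover, $|V(\hat P)-\mathbb EV(\hat P)|\le r\sqrt{u/(2N)}$ with probability at least $1-2e^{-u}$.

The proof, in Appendix G, is independent of Theorem 1.

A Max-$r$-CSP on $D$ variables with alphabet $[q]$ has payoffs $k((i_1,a_1),\dots,(i_r,a_r))\in[0,1]$, which vanish when a variable is repeated. Its value is the maximum, over assignments, of the average payoff of the $D^r$ tuples of variables.

**Corollary 2.** Draw $N=\lceil Cr^3q\log(4q)/\epsilon^2\rceil$ variables independently and uniformly. With probability at least $0.99$, the induced instance, counted with multiplicities, has value within $\epsilon$ of the original value.

To see this, give variable $i$ the menu $((i,1),\dots,(i,q))$. The reward is affine in the label distribution of each variable, so $V(P)$ and $V(\hat P)$ are exactly the two values. The order $\epsilon^{-2}$ is necessary, because payoffs depending only on $i_1$ encode the estimation of a mean. Max-Cut is the case $r=q=2$.

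## 5 Conclusion

Steepest ascent can turn an optimum over finitely many particles into a nearly optimal sampler. As a result, concavity and isoperimetry are unnecessary for global alignment, and the worst-case number of particles is $M/\epsilon^2$ up to logarithms. We have not determined those logarithms, the exact dependence on $\eta$ when $\eta\gg\log M$, or the best running time for Step 1.

## References

- Alon, Fernandez de la Vega, Kannan, Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- Dandapanthula, Boffi. Are we really tilting? arXiv:2606.02884, 2026.
- Daudin, Delarue, Jackson. On the optimal rate for the convergence problem in mean field control. *J. Funct. Anal.*, 2024.
- De Santi et al. Flow density control. *NeurIPS*, 2025.
- Foster et al. Hypothesis set stability and generalization. *NeurIPS*, 2019.
- Goldreich, Goldwasser, Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
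- Huang et al. Is Best-of-N the best of them? *ICML*, 2025.
- Kook, Zhang, Chewi, Erdogdu, Li. Sampling from the mean-field stationary distribution. *COLT*, 2024.
- Liang, Yu. Risk-averse inference-time diffusion model alignment with finite-sample guarantees. arXiv:2610.17579, 2026.
- Mathieu, Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Moitra, Risteski, Rohatgi. Steering diffusion models with quadratic rewards. arXiv:2602.16570, 2026.
- Motzkin, Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- Rudelson, Vershynin. Sampling from large matrices. *JACM*, 2007.
- Takakura, Wachi, Higuchi, Miyaguchi, Suzuki. Steepest guidance. arXiv:2609.39091, 2026.
- Wang et al. Efficient tail-aware generative optimization via flow model fine-tuning. arXiv:2602.16796, 2026.

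## A Auxiliary Lemmas

Assumption 1 is in force throughout Appendices A–E.

**Lemma 2 (Replacement).** Let $Z_j\sim\rho_j$, $j\le m$, be independent. For $\rho\in\mathcal P$ and $s\in[0,1]$,
$$\Big|\mathbb ER\Big[s\rho+\tfrac{1-s}m\sum_j\delta_{Z_j}\Big]-R\Big[s\rho+\tfrac{1-s}m\sum_j\rho_j\Big]\Big|\le\frac L{2m}.$$

*Proof.* Replace $\rho_j$ by $\delta_{Z_j}$, one index at a time. Apply (1) at the measure just before the replacement, which is independent of $Z_j$. The linear term has mean zero, and the remainder is at most $L/(2m^2)$. ∎

**Lemma 3 (Compression of first variations).** Let $\hat\nu_m$ be the empirical measure of $m$ independent draws from $\nu$. For every $y$ and $u\ge1$,
$$\mathbb P\Big(|\psi_{\hat\nu_m}(y)-\psi_\nu(y)|>4L\sqrt{u/m}\Big)\le2e^{-2u}.$$

*Proof.* Put $s=m^{-1/2}$ and
$$Q(\mu)=s^{-1}\big(R[(1-s)\mu+s\delta_y]-R[(1-s)\mu+s\delta_0]\big).$$
This is an average of values $\psi_\rho(y)$ with $\mathrm{TV}(\rho,\mu)\le s$, so $|Q(\mu)-\psi_\mu(y)|\le Ls$. Lemma 2 gives $|\mathbb EQ(\hat\nu_m)-Q(\nu)|\le L/(sm)$. Therefore $|\mathbb E\psi_{\hat\nu_m}(y)-\psi_\nu(y)|\le3L/\sqrt m$. Changing one draw changes $\psi_{\hat\nu_m}(y)$ by at most $L/m$, and McDiarmid's inequality finishes the proof. ∎

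Next fix points $W_1,\dots,W_n$, where $n\ge3$ and $\log n\le T\le n$. Define
$$\Psi=\{\psi_\nu:\nu\in\mathcal P\text{ is supported on }\{W_1,\dots,W_n\}\}.$$
Let $m_\ell=2^\ell$ and $\gamma_\ell=8L\sqrt{\log n/m_\ell}$. Let $\ell_*$ be the largest $\ell$ with $m_\ell\log n\le T$. Then $\ell_*+1\le3\log n$, and
$$\gamma_\ell\sqrt{\frac{m_\ell\log n}T}=\frac{8L\log n}{\sqrt T},\qquad \gamma_{\ell_*}\le\frac{12L\log n}{\sqrt T}. \tag{4}$$
For $I\in[n]^{m_{\ell_*}}$, let $\psi_\ell^I$ be the first variation at the empirical measure of $W_{I_1},\dots,W_{I_{m_\ell}}$. Set $\varphi^I_{-1}=0$. Let $\varphi_\ell^I$ be $\psi^I_\ell$ clipped pointwise to the interval $[\varphi^I_{\ell-1}-3\gamma_\ell,\ \varphi^I_{\ell-1}+3\gamma_\ell]$. Thus $\varphi_\ell^I$ depends only on those $m_\ell$ points, and everywhere
$$|\varphi^I_\ell|\le L,\qquad|\varphi^I_\ell-\varphi^I_{\ell-1}|\le3\gamma_\ell.$$

**Lemma 4 (Chains).** For each $\psi\in\Psi$ there is an $I$ such that $|\varphi^I_{\ell_*}-\psi|\le\gamma_{\ell_*}$ at every $W_i$ and on a set of $\pi$-measure at least $1-n^{-2}$.

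*Proof.* Write $\psi=\psi_\nu$, and draw $I$ so that the $W_{I_j}$ are i.i.d. from $\nu$. Call $y$ good if $|\psi^I_\ell(y)-\psi(y)|\le\gamma_\ell$ for all $0\le\ell\le\ell_*$. No clipping occurs at a good point, because $L\le3\gamma_0$ and $\gamma_\ell+\gamma_{\ell-1}\le3\gamma_\ell$.

By Lemma 3 with $u=4\log n$, each $y$ is bad with probability at most $2(\ell_*+1)n^{-8}\le n^{-6}$. So some $W_i$ is bad with probability at most $n^{-5}$. By Markov's inequality, the bad set has $\pi$-measure above $n^{-2}$ with probability at most $n^{-4}$. Some $I$ avoids both events. ∎

For the analysis of Algorithm 1, let $Y_t'$ be the output of a second, independent run of $\mathrm{Select}(f_t)$, which the algorithm never sees. Put $\nu_T'=\frac1T\sum_t\delta_{Y_t'}$, and note that $\nu_T=\frac1T\sum_t\delta_{Y_t}$. Let $W_1,\dots,W_n$ list the $X_i$ and all base samples of these $2T$ runs. They are i.i.d. from $\pi$, and $n=N+2T(2K+1)$ satisfies $\log n\le C\log(MT)$.

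**Lemma 5 (Uniform bounds).** With probability at least $1-n^{-2}$, every $\psi\in\Psi$ satisfies
$$\Lambda_{\hat\pi}(\psi)-\Lambda_\pi(\psi)\le C\epsilon_T,\qquad(\nu_T-\nu_T')(\psi)\le C\epsilon_T.$$

*Proof.* Both left sides are at most $L$, so we may assume $T\ge\log n$. By Lemma 4, replacing $\psi$ by a suitable $\varphi^I_{\ell_*}$ changes each of them by at most $2\gamma_{\ell_*}+2LAn^{-2}\le C\epsilon_T$. It therefore suffices to treat the functions $\varphi^I_{\ell_*}$.

For bounded $f$, put $F_f=H(f-c_\pi(f))$ and $g_f=H'(f-c_\pi(f))$. By (3),
$$\Lambda_{\hat\pi}(f)-\Lambda_\pi(f)\le(\hat\pi-\pi)(F_f).$$
The function $F_0$ is constant, so both quantities can be bounded by telescoping along the chain.

Fix a level $\ell$ and a deterministic list of $m=m_\ell$ indices, and condition on the corresponding points. Then $f=\varphi^I_\ell$ and $f'=\varphi^I_{\ell-1}$ are fixed functions, and the remaining $W_i$ are still i.i.d. Put $u=6m\log n\le6T$.

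*First bound.* Let $\Delta=F_f-F_{f'}$. Since $H'$ is nonnegative and increasing, $|\Delta|\le6\gamma_\ell\max\{g_f,g_{f'}\}$. Both densities are at most $A$ and have $\pi$-mean one. Hence
$$|\Delta|\le6A\gamma_\ell,\qquad\pi(\Delta^2)\le72A\gamma_\ell^2.$$
The conditioned $X_i$ contribute at most $12A\gamma_\ell m/N$ to $(\hat\pi-\pi)(\Delta)$. Apply Bernstein's inequality to the others, and use $A/N=2/T$. With probability at least $1-e^{-u}$,
$$(\hat\pi-\pi)(\Delta)\le C\gamma_\ell\sqrt{u/T}.$$

*Second bound.* Let $e=f-f'$. At most $m$ steps $t$ have a conditioned point in one of their two runs. These steps contribute at most $6\gamma_\ell m/T$ to $(\nu_T-\nu_T')(e)$.

For any other $t$, condition also on the $X_i$ and on all earlier runs. Then $Y_t$ and $Y_t'$ both have law $\mu_t$. So the terms $e(Y_t)-e(Y_t')$ are martingale differences bounded by $6\gamma_\ell$. By Azuma's inequality, with probability at least $1-e^{-u}$,
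$$(\nu_T-\nu_T')(e)\le C\gamma_\ell\sqrt{u/T}.$$

Level $\ell$ has $n^{m_\ell}$ index lists, so the total failure probability is at most $\sum_\ell2n^{-5m_\ell}\le n^{-2}$. By (4), each level contributes at most $CL\log n/\sqrt T$. There are at most $3\log n$ levels. ∎

## B Proof of Lemma 1

Put $z(c)=\pi(a_c)$ and $\rho_c=a_c\pi/z(c)$. The density of $\rho_c$ has the form $\min\{1/z(c),e^{\eta(f-c')}\}$. By the argument for (3), $\rho_c$ solves the linear problem with cap $1/z(c)\ge1$. Its value is therefore always at least $\pi(f)\ge\Lambda_\pi(f)-L$, and it is at least $\Lambda_\pi(f)$ when $z(c)\le1/A$.

Choose $c_1,c_2$ with $z(c_1)=1/A$ and $z(c_2)=1/(4A)$. There are three ways to fail.

- If the selected $c$ has $z(c)>1/A$, then the empirical mean of $a_{c_1}$ is at most $1/(2A)$. By Chernoff's bound, this has probability at most $e^{-K/(8A)}$.
- If $z(c)<1/(4A)$, then the empirical mean of $a_{c_2}$ is at least $1/(2A)$. This has probability at most $e^{-K/(12A)}$.
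- Otherwise, all $K$ trials are rejected with probability at most $e^{-K/(4A)}$.

So $S_f$ is a mixture of $\pi$ and the measures $\rho_c$, with weight at least $1-3/T$ on those having $z(c)\le1/A$. Concavity of the linear problem's objective gives the first claim. If $M\ge e^{\eta L}$, the unique unconstrained optimizer $\tau_f$ satisfies every cap of at least $A$. All those $\rho_c$ then equal $\tau_f$, which gives the second claim. ∎

## C Proof of Proposition 1

Each $\nu_t=(1-t/T)\hat\mu+\frac1T\sum_{s\le t}\delta_{Y_s}$ is a probability measure. By (1),
$$R[\nu_t]-R[\nu_{t-1}]\ge\tfrac1T\big(f_t(Y_t)-\hat\mu(f_t)\big)-\tfrac L{2T^2}.$$
The conditional mean of $f_t(Y_t)$ given the past is $\mu_t(f_t)$. Lemma 1 and the definition of $\Lambda_{\hat\pi}$ give
$$\mu_t(f_t)\ge\Lambda_\pi(f_t)+\tfrac1\eta\mathrm{KL}(\mu_t\mid\pi)-\tfrac{3L}T,\qquad \hat\mu(f_t)\le\Lambda_{\hat\pi}(f_t)+\tfrac1\eta\mathrm{KL}(\hat\mu\mid\hat\pi).$$
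Take expectations and sum over $t$. ∎

## D Proof of Proposition 2

If $T<\log N$, then $\epsilon_T\ge L$ and $\hat\mu=\hat\pi$ suffices. Otherwise, enumerate the empirical measures $\zeta$ of all $N^T$ lists of $T$ particles. For each one, set $\rho_0=\zeta$ and
$$\rho_t=\rho_{t-1}+\tfrac1T(\beta_t-\zeta),\qquad\text{where }\beta_t\text{ attains }\Lambda_{\hat\pi}(\psi_{\rho_{t-1}}).$$
Each $\rho_T=\frac1T\sum_t\beta_t$ is feasible. Return the one with the largest $\hat J$.

Let $\nu^*$ attain $\hat v$. Apply Lemma 4 to the fixed points $X_1,\dots,X_N$, and form $\zeta$ from $T$ independent draws from $\nu^*$. By Hoeffding's inequality and a union bound, with positive probability all links of all chains satisfy
$$|(\zeta-\nu^*)(\varphi^I_\ell-\varphi^I_{\ell-1})|\le C\gamma_\ell\sqrt{m_\ell\log N/T}.$$
By (4), some enumerated $\zeta$ thus has $|(\zeta-\nu^*)(\psi)|\le C\epsilon_T$ for all $\psi\in\Psi$. Integration along the segment gives $R[\zeta]\ge R[\nu^*]-C\epsilon_T$. For $f=\psi_{\rho_{t-1}}\in\Psi$, optimality of $\beta_t$ gives
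$$(\beta_t-\zeta)(f)\ge\tfrac1\eta\mathrm{KL}(\beta_t\mid\hat\pi)-\tfrac1\eta\mathrm{KL}(\nu^*\mid\hat\pi)-C\epsilon_T.$$
Summing (1) over $t$ and using convexity of KL yields $\hat J(\rho_T)\ge\hat v-C\epsilon_T$. ∎

## E Proof of Theorem 1 and Corollary 1

**Part (a).** Every $f_t$ lies in $\Psi$. So does the first variation at every point of the segment from $\nu_T'$ to $\nu_T$. Lemma 5, together with the bound $L$ on its failure event, gives
$$\mathbb E[\Lambda_{\hat\pi}(f_t)-\Lambda_\pi(f_t)]\le C\epsilon_T,\qquad\mathbb E\big[R[\nu_T]-R[\nu_T']\big]\le C\epsilon_T.$$
Given the actual run of the algorithm, the $Y_t'$ are independent with laws $\mu_t$. Lemma 2 gives $\mathbb ER[\nu_T']\le\mathbb ER[\bar\mu]+L/(2T)$. Proposition 1 now yields
$$\mathbb E\Big[R[\bar\mu]-\frac1{\eta T}\sum_t\mathrm{KL}(\mu_t\mid\pi)\Big]\ge\mathbb E\hat J(\hat\mu)-C\epsilon_T. \tag{5}$$
Convexity of KL proves (a).

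**Part (b).** By (a) and Proposition 2, it suffices to show that $\mathbb E\hat v\ge J(\mu)-37L/\sqrt T$ for each $\mu=g\pi$ with $g\le M$.

Extend $R$ to finite measures by $\tilde R(\alpha)=|\alpha|R[\bar\alpha]$, where $\bar\alpha=\alpha/|\alpha|$ and $\tilde R(0)=0$. Let $\alpha,\beta$ have masses $a,b$. For $a>0$, put $\chi_\alpha=\psi_{\bar\alpha}-\bar\alpha(\psi_{\bar\alpha})+R[\bar\alpha]$, and put $\chi_0=0$. Then
$$|\tilde R(\alpha+\beta)-\tilde R(\alpha)-\beta(\chi_\alpha)|\le2Lb^2+Lb\,\mathbf 1\{a<1/4\}. \tag{6}$$
Indeed, the left side is at most $Lb^2/(2(a+b))$ by (1) when $a>0$, and at most $Lb$ when $a=0$.

Write $\mu$ as a sum of $N$ copies of $\mu/N$. Replace the copies one at a time by $g(X_i)\delta_{X_i}/N$, which has the same mean. At step $i$, let $\alpha$ be the sum of the other terms. It is independent of $X_i$. Its mass has mean at least $1/2$ and variance at most $M/N=1/T$, so $\mathbb P(a<1/4)\le16/T$.

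Both the old and the new term have $\mathbb Eb=1/N$ and $\mathbb Eb^2\le1/(NT)$. Applying (6) twice shows that the step changes $\mathbb E\tilde R$ by at most $36L/(NT)$.

Put $Z=\hat\pi(g)$ and $\tilde\mu=g\hat\pi/Z$, with $\tilde\mu=\hat\pi$ if $Z=0$. We have shown that $\mathbb E[ZR[\tilde\mu]]\ge R[\mu]-36L/T$. Also,
$$Z\,\mathrm{KL}(\tilde\mu\mid\hat\pi)=\hat\pi(g\log g)-Z\log Z,$$
whose mean is at most $\mathrm{KL}(\mu\mid\pi)$ by Jensen's inequality. Hence $\mathbb E[Z\hat J(\tilde\mu)]\ge J(\mu)-36L/T$.

Finally, $0\le\hat v\le L$. If $Z\ge1/2$, then $\tilde\mu$ is feasible. If $Z<1/2$, then $Z\hat J(\tilde\mu)\le LZ\le L|Z-1|$. In both cases $Z\hat J(\tilde\mu)\le\hat v+L|Z-1|$. Since $\mathbb E|Z-1|\le T^{-1/2}$, the claim follows. ∎

**The extension in Remark 1.** The proof of Lemma 5 uses only that $f_t$ is determined by the past. The lemma therefore holds for all the $R_j$ simultaneously with probability at least $1-T/n^2$. This gives (a) for the index chosen in Step 1. For (b), apply the last argument to an index attaining $R[\mu]$.

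**Corollary 1.** Perturb $\mu^*$ along segments and use convexity of KL. This shows that $\mu^*$ maximizes $\nu(\psi_{\mu^*})-\eta^{-1}\mathrm{KL}(\nu\mid\pi)$. Thus $\mu^*=\tau_{\psi_{\mu^*}}\le e^{\eta L}\pi$, and $J^*_M=J(\mu^*)$.

Lemma 1 gives $\mathrm{TV}(\mu_t,\tau_{f_t})\le3/T$. By optimality of the tilt,
$$\eta^{-1}\mathrm{KL}(\tau_{f_t}\mid\pi)\le\eta^{-1}\mathrm{KL}(\mu_t\mid\pi)+3L/T.$$
So replacing each $\mu_t$ by $\tau_{f_t}$ in (5) loses at most $6L/T$. ∎

## F Proof of Theorem 2

Let $\delta=\frac18\min\{1,\sqrt{M/n}\}$. Let $p^0$ be the law on $\{-1,0,1\}$ with mass $2/M$ at each of $\pm1$. For $\theta=\pm1$, put $p^\theta(i)=p^0(i)e^{\theta\delta i}/z$. The normalizer $z\in[1,1.01]$ does not depend on $\theta$, and every $p^\theta(i)$ is at least $1.7/M$.

For a law $a$ on $\{-1,0,1\}$ with mean $m(a)$, define $j(a;p)=m(a)^2-\eta^{-1}\mathrm{KL}(a\mid p)$. Then
$$j(a;p^\theta)=j(a;p^0)+\eta^{-1}\big(\theta\delta\,m(a)-\log z\big). \tag{7}$$
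The point mass at $1$ has $j(\cdot\,;p^0)\ge1/2$. By symmetry, $j(\cdot\,;p^0)$ therefore has two maximizers with means $\pm m^*$, where $m^*\ge0.7$.

Divide $\mathbb R$ into $D$ intervals of equal $\pi$-mass. Draw $\theta$ uniformly, and let $h$ take independent $p^\theta$-distributed values on the intervals. Let $\hat p$ be the law of $h$ under $\pi$. If $h$ has law $a$ under $\mu$, data processing gives $J(\mu)\le j(a;\hat p)$. Equality holds when $d\mu/d\pi$ is a function of $h$.

Fix $\kappa\in(0,1/2]$. With probability tending to one as $D\to\infty$, we have $|\log(\hat p(i)/p^\theta(i))|\le\kappa$ for all $i$. Then $\hat p(i)\ge1/M$, so every $a$ is realized by a measure at most $M\pi$. Comparing with the maximizer of mean $\theta m^*$ and using (7),
$$J_M^*-J(\mu)\ge\frac\delta\eta\big(m^*-\theta\mu(h)\big)-\frac{2\kappa}\eta.$$
On the complementary event, $J_M^*-J(\mu)\ge-1$.

Let $Y$ be the output, so that $\mathbb E[\theta\mu(h)]=\mathbb E[\theta h(Y)]$. The value $h(Y)$ is determined by at most $n+1$ evaluations, and each new interval reveals an independent draw from $p^\theta$. Moreover,
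$$\mathrm{KL}(p^{+1}\mid p^{-1})=\frac{8\delta\sinh\delta}{Mz}\le\frac{8.2\,\delta^2}M.$$
Pinsker's inequality gives $\mathbb E[\theta h(Y)]\le\sqrt{8.2\,n\delta^2/M}\le0.36$.

Letting $D\to\infty$ and then $\kappa\to0$, the average regret is at least $0.34\,\delta/\eta-o(1)$. Since $0.34/8>1/25$, some fixed $h$ satisfies the claim. ∎

## G Proof of Theorem 3

Changing one menu changes $V(\hat P)$ by at most $r/N$, so McDiarmid's inequality gives the concentration bound.

For the lower bound, apply a rule with output law $\mu$ independently to the $N$ menus. The empirical measure of the outputs lies in $\mathcal S(\hat P)$. Its expected reward is at least $R[\mu]-\binom r2/N$, since that fraction bounds the proportion of tuples with a repeated index.

For the upper bound, use $\psi_\nu(y)=r\int k(y,\cdot)\,d\nu^{\otimes(r-1)}$, and put $G_\nu(\xi)=\max_a\psi_\nu(\xi^a)$.

**Transfer.** Let $\hat\mu$ attain $V(\hat P)$. For any integer $T$, set $\nu_0=\hat\mu$ and $\nu_t=\nu_{t-1}+\frac1T(\mu_t-\hat\mu)$. Here $\mu_t\in\mathcal S(P)$ is the law of the first candidate maximizing $\psi_{\nu_{t-1}}$. Then
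$$\mu_t(\psi_{\nu_{t-1}})=P(G_{\nu_{t-1}}),\qquad\hat\mu(\psi_{\nu_{t-1}})\le\hat P(G_{\nu_{t-1}}).$$
Since $\nu_T\in\mathcal S(P)$, summing (1) gives
$$V(\hat P)-V(P)\le\frac1T\sum_{t=1}^T(\hat P-P)(G_{\nu_{t-1}})+\frac{r^2}T. \tag{8}$$

**Symmetrization.** Let $\xi_1',\dots,\xi_N'$ be independent copies of the menus. Let $\lambda$ be the equal mixture of two measures: the empirical measure of all $2Nq$ candidates in the $\xi_i$ and $\xi_i'$, and the law of a uniform candidate from a fresh menu. Every $\nu_t$ belongs to
$$\mathcal C=\{\nu\in\mathcal P:\nu\le4q\lambda\}.$$
This set is unchanged when any $\xi_i$ is swapped with $\xi_i'$. Since $\nu_t$ does not depend on the copies,
$$\mathbb E(\hat P-P)(G_{\nu_t})=\mathbb E\frac1N\sum_i\big[G_{\nu_t}(\xi_i)-G_{\nu_t}(\xi_i')\big].$$
Average over all swaps, encoded by independent signs $\sigma_i$. The right side is then at most twice any deterministic bound on
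$$\mathcal R=\mathbb E_\sigma\sup_{\nu\in\mathcal C}\frac1N\sum_i\sigma_iG_\nu(\xi_i).$$

**Bounding $\mathcal R$.** Maurer (2016) proves that for bounded $U\subset(\mathbb R^q)^N$ and any $\Phi:\mathbb R^q\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm,
$$\mathbb E\sup_{u\in U}\sum_i\sigma_i\Phi(u_i)\le\sqrt2\,\mathbb E\sup_{u\in U}\sum_{i,a}\sigma_{ia}u_{ia},$$
where all signs are independent. Taking $\Phi=\max$ gives
$$\mathcal R\le\sqrt2\,r\,\mathbb E_\sigma\sup_{\nu\in\mathcal C}\int\Xi\,d\nu^{\otimes(r-1)},\qquad\Xi(y)=\frac1N\sum_{i,a}\sigma_{ia}k(\xi_i^a,y).$$
For $s>0$ and each $y$, we have $\mathbb E_\sigma e^{s\Xi(y)}\le e^{s^2q/(2N)}$. For each $\nu\in\mathcal C$, Jensen's inequality gives
$$\exp\Big(s\int\Xi\,d\nu^{\otimes(r-1)}\Big)\le(4q)^{r-1}\int e^{s\Xi}\,d\lambda^{\otimes(r-1)},$$
and the right side does not depend on $\nu$. Taking logarithms and expectations,
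$$\mathbb E_\sigma\sup_{\nu\in\mathcal C}\int\Xi\,d\nu^{\otimes(r-1)}\le\inf_{s>0}\Big\{\frac{(r-1)\log(4q)}s+\frac{sq}{2N}\Big\}=\sqrt{\frac{2(r-1)q\log(4q)}N}.$$
Hence $2\mathcal R\le4r\sqrt{(r-1)q\log(4q)/N}$. Take expectations in (8) and let $T\to\infty$. ∎
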